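# Clustering directed networks without a model: the exact price of adaptation and the algorithm Lift-Sim

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed graph can be turned into a matrix for clustering in many ways, and the best choice depends on connectivity parameters that the analyst does not know. This paper determines what that ignorance costs. Consider a blockmodel with equal expected degrees, up to $n^{c}$ blocks, and $L$ edge types, where a directed relation counts twice. Let $\kappa$ be its Kesten–Stigum signal-to-noise ratio, so that an oracle who knows the parameters achieves weak recovery when $\kappa>1$.

We give a polynomial time algorithm, Lift-Sim, that uses neither the connectivity parameters nor the number of blocks. For a single directed graph, it succeeds on every model with $\kappa\ge1.14$. The corresponding constant for singular value co-clustering is $2$. For every sufficiently large $L$, it succeeds on every model with $\kappa>\sqrt{L+2}/2$, and this constant is exact: below it, every low degree polynomial estimator fails on some model.

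## Introduction

Emails, hyperlinks and synapses each have a sender and a receiver. To cluster such a network, one must decide how to use the directions. Rohe, Qin and Yu (2012) argued against discarding them. They introduced the Stochastic co-Blockmodel, with separate sending and receiving partitions, and estimated it with the singular vectors in their algorithm Di-Sim. Later proposals use the Hermitian matrix $i(A-A^T)$ (Cucuringu et al., 2020) or the eigenvectors of $A$ (Coste and Stephan, 2021). Each proposal suits some blockmodels and wastes information in others. What should be used when the model is unknown, and how much must be lost?

The natural benchmark is an oracle that knows the parameters, but not the node memberships. Its performance is governed by a number $\kappa$, proportional to the average degree, with a threshold at $\kappa=1$. For an undirected graph, this threshold can be reached without knowing the parameters (Bordenave et al., 2018; Abbe and Sandon, 2018). A directed edge can be crossed in two ways, and the two crossings act on the blocks through matrices that need not commute. The oracle uses these matrices as edge weights (Liu et al., 2021). When there are many blocks, they cannot be found by exhaustive search.

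This paper makes three contributions. The first is algorithmic. Section 1 views the singular value decomposition as the simplest member of a family of *lifts*, and constructs two lifts that are good for all models at once. The second concerns a single directed graph. Corollary 2.5 shows that 14% more edges than the oracle needs always suffice to find both the sending and the receiving structure. The third is the main result, Theorem 2.2. For networks with $L\ge L_0$ edge types, it identifies the worst case price of not knowing the model as exactly
$$\frac{\sqrt{L+2}}{2}.$$

The results have some limits. The lower bounds are theorems about low degree polynomials, and so are evidence, not proof, of hardness for all efficient algorithms. The absolute constant $L_0$ is not computed, and for smaller $L$, including $L=2$, the price is only bounded. The model has no degree correction, and the average degree is treated as known.

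## 1 Lifting

### 1.1 Lifts and their signal-to-noise ratio

A network on $n$ nodes consists of one or more layers. An undirected layer gives one edge type $a=\bar a$. A directed layer gives two types $a\ne\bar a$, one for each way of crossing an edge. There are $L$ types in all, with adjacency matrices satisfying $A^{\bar a}=(A^a)^T$. A single directed graph has $L=2$. Throughout, $L$ is fixed.

**Definition 1.** A *tuple* is a family $M=(M_a)$ of real $m\times m$ matrices with $M_{\bar a}=M_a^T$. For tuples $T$ and $M\neq0$, of any dimensions, define
$$\kappa(M)=\Big\|\sum_aM_a\otimes M_a\Big\|,\qquad \mathrm{snr}(T,M)=\frac{\big\|\sum_aT_a\otimes M_a\big\|^2}{\kappa(M)} .$$

In Section 2, $T$ will describe the blockmodel. The analyst chooses $M$, the *lift*, and works with the symmetric matrix $\sum_aA^a\otimes M_a$.

**Lemma 1.1.** $\mathrm{snr}(T,M)\le\kappa(T)$, with equality when $M=T$.

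For a single directed graph, write $T_\to$ and $M_\to$ for the forward matrices, and let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Three familiar methods correspond to lifts.

| Method | $M_\to$ | $\mathrm{snr}(T,M)$ |
|---|---|---|
| Symmetrization | $1$ | $\lVert T_\to+T_\to^T\rVert^2/2$ |
| Hermitian clustering | $J$ | $\lVert T_\to-T_\to^T\rVert^2/2$ |
| Singular vectors (Di-Sim) | $e_1e_2^T$ | $\lVert T_\to\rVert^2$ |

The first two can lose the entire signal. The third loses at most a factor of two, because $\kappa(T)\le2\|T_\to\|^2$. It loses exactly that factor when $T_\to$ is symmetric.

### 1.2 Two universal lifts

The lift behind Di-Sim is the adjacency matrix of a single arrow. The first new lift replaces the arrow with a tree.

Let $\mathcal F=\bigoplus_{j\ge0}(\mathbb R^L)^{\otimes j}$. Its standard basis consists of the words in the edge types, and $\Omega$ denotes the empty word. Let $l_a$ prepend the letter $a$, and define
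$$c_a=l_a+l_{\bar a}^*,\qquad R_L=\Big\|\sum_ac_a\otimes c_a\Big\| .$$
The **tree lift** of depth $h$ is the compression of $(c_a)$ to the words of length at most $h$.

The second lift, for $L\ge3$, removes part of the tree. Let $\zeta=\sum_ae_a\otimes e_{\bar a}$. Let $\mathcal H_j\subset(\mathbb R^L)^{\otimes j}$ consist of the tensors whose contraction with $\zeta$ vanishes in every pair of adjacent positions, and let $p_j$ be the projection onto $\mathcal H_j$. We call $j$ the level. Define
$$q_0=0,\quad q_{j+1}=\frac1{L-q_j},\qquad \beta_{-1}=0,\quad\beta_j=q_{j+1}(1-\beta_{j-1}).$$
On $\mathcal H_j$, put $S_a=p_{j+1}l_a$ and $\tilde S_a=\sqrt{\beta_j}\,S_a$. The operators $u_a=\tilde S_a+\tilde S_{\bar a}^*$ satisfy $\sum_au_au_a^*=I$, like the coordinates of a sphere. The **sphere lift** of depth $h$ is the compression of $(u_a)$ to the levels $j\le3h$.

**Proposition 1.2.** The following hold for every tuple $T$, of any dimension.

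(a) The tree lift satisfies $\mathrm{snr}(T,M)\ge4\cos^2\!\big(\tfrac{\pi}{h+2}\big)\,\kappa(T)/R_L$. Moreover, $R_1=4$, $\ 4.17<R_2<4.55$, and $R_L\le2\sqrt{L+4}+2/L$.

(b) There is an absolute constant $L_0$ such that, for $L\ge L_0$, the sphere lift satisfies
$$\mathrm{snr}(T,M)\ge\Big(\frac{2}{\sqrt{L+2}}-\delta_h\Big)\kappa(T),$$
where $\delta_h\to0$ as $h\to\infty$ and $\delta_h$ does not depend on $T$.

Section A of the supplementary materials proves Lemma 1.1 and Proposition 1.2.

### 1.3 The Lift-Sim algorithm

Write $\Phi_M(X)=\sum_aM_aXM_a^T$. The algorithm is a power method for the lifted matrix, restricted to paths that do not repeat a node. The restriction removes the influence of high degree nodes in sparse graphs.

> **Lift-Sim**
>
> Input: the matrices $A^a$, the expected degree $d$, an $m$-dimensional lift $M$ scaled so that $\kappa(M)=1$, and a margin $\epsilon>0$.
>
> 1. Let $\ell$ be the smallest even integer above $4\log n/\log(1+\epsilon)$. Let $\theta=\sqrt{1+\epsilon}$ and solve $Q=I+\Phi_M(Q)/\theta$.
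> 2. For $i\ne j$, compute $X_{ij}=d^{-1/2}\sum_a(A^a_{ij}-d/n)M_a$.
> 3. Let $p=(\ell+1)!/(\ell+1)^{\ell+1}$. Draw $\lceil1/p\rceil$ uniform colorings of the nodes with $\ell+1$ colors. For a path $\mathsf p=(i_0,\dots,i_\ell)$, let $\omega_{\mathsf p}$ be $1/p$ times the fraction of the colorings that give its nodes distinct colors.
> 4. Compute the $nm\times nm$ matrix $\Sigma$ with blocks
> $$\Sigma_{ij}=\sum_{\mathsf p:\ i_0=i,\ i_\ell=j}\omega_{\mathsf p}\,Q^{1/2}X_{i_0i_1}\cdots X_{i_{\ell-1}i_\ell}Q^{1/2}.$$
> 5. Multiply $\Sigma$ by a standard Gaussian vector.
>
> Output: the result, arranged as an embedding $U\in\mathbb R^{n\times m}$.

Step 4 is done by dynamic programming over sets of colors (Alon et al., 1995). Since $1/p\le e^{\ell+1}$, the running time is polynomial in $n$ and $m$ for fixed $\epsilon$.

## 2 Stochastic co-Blockmodel with unknown parameters

### 2.1 The model

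**Definition 2.** The nodes have independent labels $x_i$, drawn from a distribution $\pi$ on $K$ blocks. Given the labels, the distinct edge variables $A^a_{ij}=A^{\bar a}_{ji}$, $i\ne j$, are independent, with
$$P(A^a_{ij}=1\mid x)=\frac dn\,W_a(x_i,x_j).$$
Here $W_{\bar a}(x,x')=W_a(x',x)$, and $\sum_{x'}\pi_{x'}W_a(x,x')=1$ for all $a$ and $x$. We assume $\pi_{\min}\ge n^{-c_0}$, where $c_0>0$ is a sufficiently small absolute constant.

All parameters may change with $n$, and $d$ may be bounded. The normalization gives every block the same expected degrees. The Stochastic co-Blockmodel is the case of one directed layer in which $x_i=(y_i,z_i)$ and $W_\to(x_i,x_j)$ depends only on the sending label $y_i$ and the receiving label $z_j$.

Let $t_a=\sqrt d\,(W_a-1)$. The *signal tuple* $T$ consists of the operators
$$T_af(x)=\sum_{x'}\pi_{x'}\,t_a(x,x')f(x')\quad\text{on }L^2(\pi).$$

### 2.2 Definition of recovery

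Let $g(x,x')=\mathbf 1\{x=x'\}/\pi_x-1$. For an embedding $U$ with rows $U_i$, define
$$\mathrm{fit}(U)=\frac{n^{-1}\sum_{i,j}g(x_i,x_j)\langle U_i,U_j\rangle}{\|U\|_F^2}.$$
This is the between-block sum of squares, computed with the expected block sizes, divided by the total sum of squares. If $U$ is independent of the labels, its mean is $(K-1)/n$.

An algorithm achieves **weak recovery** on a class of models if, for every $\alpha>0$, there is a $\delta>0$ such that $P(\mathrm{fit}(U)\ge\delta)\ge1-\alpha$ for all large $n$ and all models in the class.

The lower bounds follow Schramm and Wein (2022). For a polynomial $f$ in the edge variables, define
$$\mathrm{adv}(f)=\frac{\mathbb E[f\,g(x_1,x_2)]}{\sqrt{\mathbb Ef^2}} .$$
This measures how well $f$ predicts whether two nodes share a block.

### 2.3 Asymptotic performance

The first theorem establishes the benchmark.

**Theorem 2.1.** Fix $\epsilon>0$. With $M$ proportional to $T$, Lift-Sim achieves weak recovery on the models with $\kappa(T)\ge1+\epsilon$. Conversely, suppose that $\kappa(T)\le1-\epsilon$, that $\min W_a\ge n^{-c_0}$ for all $a$, and that the largest edge probability tends to zero. Then, for large $n$, every polynomial of degree at most $n^{c_0}$ has $\mathrm{adv}(f)\le n^{-1/4}$.

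The main theorem gives the threshold when $T$ is unknown.

**Theorem 2.2.** Fix $\epsilon>0$ and $L\ge L_0$, and let $\gamma=\sqrt{L+2}/2$.

(a) Lift-Sim, with one fixed lift and margin, achieves weak recovery on all models with $\kappa(T)\ge\gamma+\epsilon$. For each $n$ and $d$, a single polynomial of degree $O(\log n)$ has $\mathrm{adv}(f)$ bounded away from zero on all of these models.

(b) Let $k\to\infty$ with $4k\le n^{c_0}$, $k^2=o(d)$ and $d=o(n)$. For large $n$ and every polynomial $f$ of degree at most $k^{1/25}$, there is a model with $4k$ equally likely blocks and $\kappa(T)\ge\gamma-\epsilon$ in which $\mathrm{adv}(f)\le n^{-1/4}$.

For every $L\ge1$, part (a) holds with $\gamma=R_L/4$, and part (b) holds with $\gamma=L/R_L$.

Polylogarithmically many blocks already defeat degree $\log^2n$. Some growth is needed, because for bounded $K$ a direct sum over a finite net of lifts comes arbitrarily close to the oracle.

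Part (a) follows from Proposition 1.2 and the next theorem, as does the first claim of Theorem 2.1.

**Theorem 2.3.** Fix $\epsilon>0$. Lift-Sim achieves weak recovery, uniformly over all models and all lifts of dimension $m\le n^{c_0}$ with $\mathrm{snr}(T,M)\ge1+\epsilon$. For a fixed lift, a polynomial of degree $\ell$ that depends only on $M,d,n,\epsilon$ has $\mathrm{adv}(f)$ bounded away from zero on these models.

Part (b) uses a prior on the connectivity parameters.

**Definition 3.** Let $F_a$ be fixed polynomials in finitely many noncommuting self-adjoint variables, with real $b\times b$ coefficients and $F_{\bar a}=F_a^*$. Let $G=(G_1,G_2,\dots)$ be independent $k\times k$ GOE matrices with off-diagonal variance $1/k$. Condition $G$ on an event $\mathcal E\subset\{\max_j\|G_j\|\le3\}$ of probability at least $1-e^{-ck}$, for some $c>0$. The **polynomial ensemble** has $K=2bk$ equally likely blocks $x=(\alpha,v,\varsigma)\in[b]\times[k]\times\{\pm1\}$, and
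$$t_a(x,x')=bk\,\varsigma\varsigma'\,F_a(G)_{(\alpha,v),(\alpha',v')} .$$

Then $T_a$ is equivalent to $F_a(G)\oplus0$, and $W_a=1+o(1)$ when $k^2=o(d)$. Let $s=(s_1,s_2,\dots)$ be free semicircular variables, $s_j=l_j+l_j^*$, and define
$$\kappa_{\rm free}=\Big\|\sum_aF_a(s)\otimes F_a(s)\Big\| .$$

**Theorem 2.4.** Let $k\to\infty$ with $2bk\le n^{c_0}$, $k^2=o(d)$ and $d=o(n)$.

(a) If $\kappa_{\rm free}>1$, there are a fixed lift $M$ and an $\epsilon>0$ such that $\mathrm{snr}(T,M)\ge1+\epsilon$ with probability tending to one.

(b) If $\kappa_{\rm free}<1$, then for large $n$ every polynomial of degree at most $k^{1/25}$ satisfies
$$\mathbb E[f\,g(x_1,x_2)]\le n^{-1/4}\,\mathbb E\sqrt{\mathbb E[f^2\mid G]} .$$

So every such prior has a sharp threshold. Section D constructs a least favorable one.

Part (b) also limits embeddings. Suppose that the entries of $U$ are polynomials of degree at most $k^{1/25}/2$. Summing (b) over pairs of nodes shows that the numerator of $\mathrm{fit}(U)$ has mean at most $2n^{-1/4}(\mathbb E\|U\|_F^4)^{1/2}$.

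### 2.4 A single directed graph

**Corollary 2.5.** Lift-Sim with a fixed tree lift achieves weak recovery on all Stochastic co-Blockmodels of Definition 2 with $\kappa(T)\ge1.14$. This remains true when fit is computed from the sending labels alone, or from the receiving labels alone.

Two toy models illustrate the results.

*Asymmetric nodes.* Let $y_i$ be uniform on $k$ values. Let $z_i=y_i$ with probability $\rho$, and otherwise draw $z_i$ afresh. Take $W_\to=1+\lambda(k\mathbf 1\{y_i=z_j\}-1)$. This is the four parameter model of Rohe, Qin and Yu, with correlated partitions. Here $T_\to$ is equivalent to $\sqrt d\,\lambda\,uv^T\otimes I$, for unit vectors with $u^Tv=\rho$. So $\kappa(T)=d\lambda^2(1+\rho^2)$. The three lifts in the table give $d\lambda^2$ times $(1+\rho)^2/2$, $(1-\rho^2)/2$ and $1$. At $\rho=\sqrt2-1$, even the best of the three loses a factor of $1.17$, which is more than a deep tree lift loses on any model.

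*Gaussian connectivity.* Take $F_\to=\sigma(I\otimes s_1+J\otimes s_2)/\sqrt2$. Diagonalizing $J$ shows that this is unitarily equivalent to two copies of $\sigma c_\to$. So the threshold is $R_2\sigma^2=1$, and the tree lift attains it. The singular vector lift needs $4\sigma^2>1$. The constant $R_2$ is the growth rate of meanders with weight two per loop, numerically about $4.4$ (Di Francesco et al., 1996).

## 3 Discussion

### 3.1 Related methods

Liu et al. (2021) reach the oracle threshold for known models of fixed size. Sohn and Wein (2025) prove the matching low degree bound for undirected blockmodels. Theorem 2.1 extends these results, and its lower bound adapts the recursive certificate of Sohn and Wein. Estimation by self-avoiding paths and color coding is from Hopkins and Steurer (2017).

The closest statistical work on unknown parameters is Lei et al. (2023). They study two communities and a growing number of layers with unknown signs, and find a computational cost of order $\sqrt L$, up to lower order factors. The sum of squares method of Lei and Lin (2023) corresponds to the tree lift of depth one. Its snr is $\|\sum_aT_aT_a^T\|/\sqrt L$, so for large $L$ its worst case price is about twice the optimum.

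Lemma 1.1 is Haagerup's Cauchy–Schwarz inequality. The quantity $\inf_M\sup_T\kappa(T)/\mathrm{snr}(T,M)$ is a self-adjoint form of the squared exactness constant of Pisier's operator Hilbert space. The classical bounds for it are $L/(2\sqrt{L-1})$ and $\sqrt L$; see Junge and Pisier (1995) and Pisier (2003). The idea of comparing a random tuple with an independent copy comes from this literature. Theorems 2.2 and 2.3 show that the quantity equals $\sqrt{L+2}/2$ for $L\ge L_0$.

The operators $u_a$ are modeled on the free sphere of Banica and Goswami (2010). The norm $2/\sqrt{L+2}$ of its coordinates appears in Banica et al. (2009), and the relations for $S_a$ appear in Habbestad and Neshveyev (2024). The new step is Lemma A.1, which shows that the sphere works against every tuple.

Section C uses the cumulant bound of Schramm and Wein (2022), conditioning on labels as in Even et al. (2025), and interpolation in $1/k$ as in Chen et al. (2024a).

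### 3.2 Conclusion

Singular vectors are a safe way to use edge directions, but they can waste half of the edges. Replacing the arrow behind them with a tree reduces the worst case cost to under 14%. With many edge types, the sphere lift attains the smallest cost that low degree estimators allow. The exact price for a single directed graph, a fast implementation, and degree correction are left open.

# Supplementary materials

For a word $w=a_1\cdots a_j$, write $M_w=M_{a_1}\cdots M_{a_j}$. The constant $C$ may change from line to line.

## A The universal lifts

The map $\Phi_M$ is self-adjoint for the Frobenius inner product and has norm $\kappa(M)$. Hence
$$\sum_{|w|=j}\|M_w\|_F^2=\langle I,\Phi_M^j(I)\rangle\le m\,\kappa(M)^j.\tag{1}$$
Since $\Phi_T$ preserves the positive semidefinite cone, the Perron–Frobenius theorem gives a matrix $P\ge0$ with $\operatorname{tr}P=1$ and $\Phi_T(P)=\kappa(T)P$.

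*Proof of Lemma 1.1.* Let $H=\sum_aT_a\otimes M_a$, which is symmetric. By (1) and Cauchy–Schwarz,
$$\|H\|^j\le\sum_{|w|=j}\|T_w\|_F\|M_w\|_F\le C\big(\kappa(T)\kappa(M)\big)^{j/2},$$
with $C$ independent of $j$. Let $j\to\infty$. ∎

### A.1 The tree lift

*Proof of Proposition 1.2(a).* Assume $\kappa=\kappa(T)>0$ and let $V=\sum_aT_a\otimes l_a$. The matrices $f_j=\kappa^{-j/2}V^j(P^{1/2}\otimes\Omega)$ are orthonormal in the Frobenius inner product, and $Vf_j=\sqrt\kappa f_{j+1}$. So the compression of $V+V^*$ to $f_0,\dots,f_h$ is $\sqrt\kappa$ times the adjacency matrix of a path. Its norm is $2\sqrt\kappa\cos(\pi/(h+2))$. Since $\kappa(M)\le R_L$, the first claim follows.

To bound $R_L$, let $Y=L^{-1/2}\sum_al_a\otimes l_a$ and $B=\sum_a(l_a\otimes l_{\bar a}^*+l_a^*\otimes l_{\bar a})$. The relation $l_a^*l_b=\delta_{ab}$ gives $Y^*Y=I$, $\|B\|\le2$ and $Y^*BY=B/L$. For $t>0$,
$$\sum_ac_a\otimes c_a=\sqrt L\,(Y+Y^*)+B\le\frac Lt-2+tYY^*+(2+B).$$
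The sum of the last two terms has the same norm as the block Gram matrix of $\sqrt t\,Y$ and $(2+B)^{1/2}$. Its diagonal blocks have norms at most $t$ and $4$, and its off-diagonal block has norm at most $\sqrt{t(2+2/L)}$. The operator on the left has nonnegative entries, so its norm is the top of its spectrum. Therefore
$$R_L\le\frac Lt+\frac t2+\sqrt{\frac{t^2}4+\frac{2t}L+4}.$$
Take $t=1$ for $L=1$, $\ t=3/2$ for $L=2$, and $t=\sqrt{L+4}$ in general.

For the lower bounds, the $2j$th moment at $\Omega\otimes\Omega$ is $\sum L^{\rm loops}$, summed over pairs of noncrossing pairings of $2j$ points. A uniform noncrossing pairing joins two given neighbors with probability at least $1/4$. So the mean number of loops is at least $(2j-1)/16$, and Jensen's inequality gives $R_L\ge4L^{1/16}$. ∎

### A.2 An inequality for the numerical radius

Let $w(V)=\sup_{\|\xi\|=1}|\langle\xi,V\xi\rangle|$, over complex vectors.

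**Lemma A.1.** There are absolute constants $q_*>0$ and $C$ with the following property. Let $0<q\le q_*$, let $V$ be a bounded operator, and let $\Psi(Z)=V^*ZV+qVZV^*$. Then, for all $j$,
$$\|\Psi^j(I)\|\le(C/q)\,(1+q)^j\,w(V)^{2j}.$$

*Proof.* Scale so that $w(V)=1$. It suffices to find $Z$ with $q\le Z\le C$ and $\Psi(Z)\le(1+q)Z$.

By Ando (1973), $V=bOa$, where $a=(1-\eta)^{1/2}$, $b=(1+\eta)^{1/2}$, $\eta$ is a self-adjoint contraction, and $O$ is a contraction.

We may assume that $O$ is unitary. Indeed, its standard unitary dilation acts on $\mathcal K_-\oplus\mathcal K\oplus\mathcal K_+$ and leaves $\mathcal K_+$ and $\mathcal K\oplus\mathcal K_+$ invariant. Extend $\eta$ by $1$ on $\mathcal K_-$ and by $-1$ on $\mathcal K_+$. This replaces $V$ with $0\oplus V\oplus0$.

Let $\sigma(X)=OXO^*$, and define
$$\phi=\sum_{j\ge0}q^j\sigma^j(\eta),\qquad\psi=\sum_{j\ge0}2^{-j}\sigma^j(\eta^2),\qquad\phi'=\sigma(\phi),\qquad\psi'=\sigma(\psi).$$
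Then $\phi=\eta+q\phi'$ and $\psi=\eta^2+\psi'/2$. For $q\le1/2$, operator convexity of the square gives $\phi^2\le2\psi$. Put
$$X_1=-2\phi+10\psi,\qquad X_2=-2\phi'+4\psi',\qquad Z=a(1+qX_1)a+q\,b(1+X_2)b .$$
We have $1+X_2\ge1-2\phi'+2\phi'^2\ge1/2$, and $1+qX_1\ge1/2$ for small $q$. So $q\le Z\le C$.

Since $\|\psi\|\le2$ and $\psi'\le2\psi$, both $X_i$ satisfy $X_i^2\le C\psi$. For self-adjoint $y$ with $y^2\le\eta^2$, the inequality $yX_i+X_iy\le X_i^2/C+Cy^2$ then gives
$$(1+y)X_i(1+y)\le X_i+\psi+C\eta^2 .$$
This applies when $1+y$ is $a^2$, $b^2$ or $ab$. Therefore, for small $q$,
$$\begin{aligned}bZb&\le1-\eta^2+q\,(1+2\eta+X_1+X_2+2\psi+C\eta^2)\\&=(1+q)(1-2q\phi')+10q\psi'-(1-C'q)\eta^2\\&\le(1+q)\,\sigma(1+qX_1),\end{aligned}$$
and
$$\begin{aligned}aZa&\le(1-\eta)^2+q\,(1+X_1+X_2+C\psi)\\&\le(1+q)(1-2\phi)+(1+C'q)\psi\\&\le(1+q)\,\sigma^{-1}(1+X_2).\end{aligned}$$
Hence $\Psi(Z)=a\,\sigma^{-1}(bZb)\,a+q\,b\,\sigma(aZa)\,b\le(1+q)Z$. ∎

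### A.3 The sphere lift

Let $q<1$ solve $q+1/q=L$. Then $q/(1+q)^2=1/(L+2)$, and $q$ is small when $L\ge L_0$. The recursion of Wenzl (1987) states that
$$p_{j+1}=I\otimes p_j-q_j\,(I\otimes p_j)(\zeta\zeta^T\otimes I)(I\otimes p_j).$$
It gives $S_a^*S_b=\delta_{ab}-q_jS_{\bar a}S_{\bar b}^*$ on $\mathcal H_j$. Also $\sum_aS_aS_{\bar a}=0$, and $\sum_aS_aS_a^*=I$ on $\mathcal H_j$ for $j\ge1$. So on $\mathcal H_j$,
$$\sum_au_au_a^*=\beta_{j-1}+\beta_j(L-q_j)=1 .$$
For $V=\sum_aT_a\otimes S_a$ and any operator $X$ on the first factor, the first relation gives
$$V^*XV+q_jVXV^*=\Phi_T(X)\quad\text{on level }j.\tag{2}$$
Finally, $q-q_{j+1}=qq_{j+1}(q-q_j)$. By induction,
$$0\le q-q_j\le q^{2j+1},\qquad\Big|\beta_j-\frac q{1+q}\Big|\le2q^{j+2}.\tag{3}$$

**Lemma A.2.** For $L\ge L_0$, $\ \|\sum_au_a\otimes u_a\|\le2/\sqrt{L+2}$.

*Proof.* Take $T=u$ and $X=I$ in (2), so that $V^*V=I-q_jVV^*$ on level $j$. Let $\xi\in\ker V^*$ have level $i$. By induction, $V^*V$ acts on $V^j\xi$ as the scalar $v_j$, where $v_{-1}=0$ and $v_j=1-q_{i+j}v_{j-1}$. By (3), $|v_j-1/(1+q)|\le3q^{j+1}$.

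The whole space is an orthogonal sum of strings $\xi,V\xi,V^2\xi,\dots$. On each string, $\sum_au_a\otimes u_a$ is tridiagonal, with zero diagonal and off-diagonal entries
$$\sqrt{\beta_{i+j}v_j}\le\frac{1+Cq^{j+1}}{\sqrt{L+2}},\qquad j\ge0 .$$
Hardy's inequality states that $2\sum_{j\ge0}f_jf_{j+1}\le\sum_{j\ge0}\big(2-\tfrac1{4(j+1)^2}\big)f_j^2$. For small $q$, the slack in this inequality absorbs the error $\sum_jCq^{j+1}(f_j^2+f_{j+1}^2)$. ∎

*Proof of Proposition 1.2(b).* Let $\tilde V$ be the compression of $\sum_aT_a\otimes\tilde S_a$ to the levels at most $3h$. Then $\sum_aT_a\otimes M_a=\tilde V+\tilde V^*$. Since $\tilde V$ raises the level by one, it is unitarily equivalent to $e^{it}\tilde V$ for every real $t$. So $\|\tilde V+\tilde V^*\|=2w(\tilde V)$.

Define $\Psi$ from $\tilde V$, and let $\underline\beta=\inf_{j\ge h-1}\beta_j$. By (2) and $q_j\le q$,
$$\Psi(P\otimes I)\ge\underline\beta\,\kappa(T)\,P\otimes I\quad\text{on the levels }h\le j<3h .$$
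The positive map $\Psi$ preserves operators that are block diagonal by level, and its output at level $j$ depends only on the levels $j\pm1$. So the inequality can be iterated $h$ times at level $2h$. Lemma A.1 then gives
$$\big(\underline\beta\,\kappa(T)\big)^h\le(C/q)(1+q)^hw(\tilde V)^{2h}.$$
Since $\underline\beta\to q/(1+q)$, we obtain $4w(\tilde V)^2\ge(1-o(1))\,4\kappa(T)/(L+2)$ as $h\to\infty$, uniformly in $T$. By Lemma A.2, $\kappa(M)\le2/\sqrt{L+2}$. ∎

## B Performance of Lift-Sim

Let $H=\sum_aT_a\otimes M_a$ and $\mu=\|H\|$. Then $\mu\ge\theta$ and $\theta^\ell\ge n^2$. The matrix $Q=\sum_j\theta^{-j}\Phi_M^j(I)$ satisfies $\Phi_M(Q)\le\theta Q$ and, by (1), $I\le Q\le CmI$. Writing $Q$ also for $I\otimes Q$, put
$$H_r=Q^{1/2}H^rQ^{1/2},\qquad\nu_r=\|H_r\|_F^2 .$$
Note that $\nu_\ell\ge\operatorname{tr}H^{2\ell}\ge\mu^{2\ell}$.

An operator $B$ on $L^2(\pi)\otimes\mathbb R^m$ has a matrix valued kernel $B(x,x')$, whose entries are at most $\|B\|/\pi_{\min}$ in absolute value. Define $Z_B=n^{-1}\sum_{i,j}\langle B(x_i,x_j),\Sigma_{ij}\rangle$.

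**Lemma B.1.** With constants that depend only on $\epsilon$,
$$\mathbb E\|\Sigma\|_F^2\le C\nu_\ell,\qquad\mathbb EZ_B=(1-o(1))\langle B,H_\ell\rangle,\qquad\operatorname{Var}Z_B=o(\|B\|^2\mu^{2\ell}).$$

*Proof.* Write $X_{ij}=H(x_i,x_j)/n+N_{ij}$. Given the labels, the noise terms on distinct pairs are independent and centered, and
$$\mathbb E[N_{ij}\otimes N_{ij}\mid x]=\frac1n\sum_aV_a(x_i,x_j)\,M_a\otimes M_a,\qquad0\le V_a\le W_a .$$
Only self-avoiding paths contribute to $\Sigma$, and they have $\mathbb E\omega_{\mathsf p}=1$. This gives the mean of $Z_B$.

*Patterns.* The second moments are sums over two paths, in which each noise factor must occur on the same pair in both paths. The common nodes, together with the pairs that carry noise, form $s$ disjoint subpaths, which we call *runs*. A run may be a single node. A *pattern* records the length of each run, its positions in the two paths, and its direction. There are at most $(2(\ell+1)^3)^s$ patterns with $s$ runs. The factor $\mathbb E\omega_{\mathsf p}\omega_{\mathsf p'}$ depends only on the pattern and lies in $[0,2]$.

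Suppose that the runs have $j$ edges in total. There are $2\ell+2-j-s$ nodes to choose and $2\ell-j$ factors $1/n$, which together give at most $n^{2-s}$. Fix the labels and matrix indices at the ends of the runs and of the paths, and average over the other labels.

- Outside the runs there are at most $2s+2$ stretches of path. A stretch of length $r$ gives an entry of the kernel of $H^r$, which is at most $\mu^r/\pi_{\min}$.
- A run gives at most $m/\pi_{\min}$. This follows from (1), because a composition of the kernels $W_a$ is a transition density and so is at most $1/\pi_{\min}$.

Let $\Lambda=(\ell m/\pi_{\min})^{C}$ for a suitable absolute $C$. For small $c_0$, $\Lambda\le n^{1/10}$. The patterns with $s\ge1$ runs contribute at most $n^{2-s}\Lambda^s\mu^{2\ell}$ to $\mathbb E\|\Sigma\|_F^2$, and at most $n^{-s}\Lambda^s\|B\|^2\mu^{2\ell}$ to $\mathbb EZ_B^2$.

*Variance.* Disjoint paths are independent. The intersecting pairs are a fraction $O(\ell^2/n)$ of all pairs, and $|\langle B,H_\ell\rangle|\le\Lambda\|B\|\mu^\ell$. Together with the pattern bound, this gives the variance bound.

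*Norm.* In $\mathbb E\|\Sigma\|_F^2$ the two paths share both ends. The terms with $s\ge3$ total $o(\mu^{2\ell})$. If $s=1$, the paths coincide and every edge carries noise. This contributes at most $2n\theta^\ell\operatorname{tr}Q^2=o(\mu^{2\ell})$.

If $s=2$, there are an initial run, a final run, and two middle stretches of the same length $r\ge1$. Average over the labels in each run, starting from its outer end and using $\sum_x\pi_xV_a(x,x')\le1$. Since $\Phi_M(Q)\le\theta Q$, these patterns contribute at most
$$2\sum_{r=1}^\ell(\ell-r+1)\,\theta^{\ell-r}\nu_r .$$
In an eigenbasis of $H$, $\ \nu_r=\sum_{e,e'}(\lambda_e\lambda_{e'})^r\langle e,Qe'\rangle^2$. Since $\ell$ is even, the terms with $|\lambda_e\lambda_{e'}|\ge\theta^{3/2}$ sum geometrically to at most $C\nu_\ell$. The other terms total at most $C\ell^2Km^3\theta^{3\ell/2}=o(\mu^{2\ell})$. ∎

*Proof of Theorem 2.3.* Let $\mathcal If=(f(x_i)/\sqrt n)_{i\le n}$. With probability tending to one, no block exceeds twice its expected size, and then $\|\mathcal I\|^2\le2$. Let $\Pi$ project onto the mean zero functions. Extend both maps by $I_m$. Then $\mathrm{fit}(U)=\|\Pi\mathcal I^TU\|^2/\|U\|^2$.

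If $\Pi B=B$, then $Z_B=\langle B,\Pi\mathcal I^T\Sigma\mathcal I\rangle$, and so
$$\|\Pi\mathcal I^T\Sigma\|_F^2\ge\frac{Z_B^2}{2\|B\|_F^2}.\tag{4}$$
Take $B=H_\ell$. By Lemma B.1, the right side is at least $\nu_\ell/8$ with probability tending to one.

A standard Gaussian vector $\xi$ satisfies $P(\|Y\xi\|^2\le t\|Y\|_F^2)\le\sqrt{et}$ for every $Y\ne0$, by a Chernoff bound. Also $P(\|U\|^2\ge C\nu_\ell/t)\le t$. Hence
$$P\big(\mathrm{fit}(U)\le t^2/(8C)\big)\le\sqrt{et}+t+o(1).$$

For the polynomial, take $f=\operatorname{tr}\Sigma_{12}$, with $\omega_{\mathsf p}$ replaced by the indicator that $\mathsf p$ is self-avoiding. Lemma B.1 still applies, so $\mathbb Ef^2\le Cm\nu_\ell/n^2$. Also $\mathbb E[fg]=(1-o(1))\operatorname{tr}H_\ell/n$, and $\operatorname{tr}H_\ell\ge\sqrt{\nu_\ell}$ because $H_\ell\ge0$. ∎

*Proof of Corollary 2.5.* Since $R_2/4<1.1375$, some fixed tree lift has $\mu^2\ge\kappa(T)/1.139$. So Theorem 2.3 applies.

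For the sending labels, let $\Pi$ project onto the mean zero functions of $y$, and use (4) with
$$B=Q^{-1/2}(T_\to\otimes M_\to)H^{\ell-1}Q^{-1/2}.$$
Since $H$ is the sum of $T_\to\otimes M_\to$ and its transpose, $\langle B,H_\ell\rangle=\frac12\operatorname{tr}H^{2\ell}$. This is of order $\nu_\ell$, because $m$ is fixed. Next, $\|T_\to\|^2\le\kappa(T)\le C\mu^2$, and Hölder's inequality gives $\mu^2\operatorname{tr}H^{2\ell-2}\le(Km)^{1/\ell}\operatorname{tr}H^{2\ell}$. So $\|B\|_F^2\le C\nu_\ell$, and the proof concludes as before. The receiving labels are symmetric. ∎

## C Lower bounds

### C.1 Certificates and chains

Let $D$ be the degree bound, and write $g=g(x_1,x_2)$. Index the distinct edge variables by $e$, with conditional means $p_e=dW_e/n$. Put
$$\chi_e=\frac n{\sqrt d}\Big(A_e-\frac dn\Big),\qquad\eta_e=\frac{\sqrt d}{n}\,\frac{A_e-p_e}{p_e(1-p_e)} .$$
Given the labels and parameters,
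$$\mathbb E\chi_e=t_e,\qquad\mathbb E\eta_e=0,\qquad\mathbb E\eta_e\chi_e=1,\qquad\mathbb E\eta_e^2=\frac{1+o(1)}{nW_e}.$$
For a set $E$ of edge variables, the subscript $E$ denotes a product. Call $Y$ a *certificate* if $\mathbb E[Y\chi_E]=\mathbb E[g\,t_E]$ whenever $|E|\le D$. Then $\mathbb E[fg]=\mathbb E[fY]$ for every $f$ of degree at most $D$.

In this section $m=|E|$. Let $\Gamma$ be the multigraph that underlies $E$, and let $\Gamma^+$ be $\Gamma$ with an extra edge $\{1,2\}$. Call $\Gamma$ *admissible* if $\Gamma^+$ has minimum degree at least two. In that case, let $\xi\ge0$ be the number of edges of $\Gamma^+$ minus its number of vertices. Let $r$ be the number of components of $\Gamma^+$ that are cycles and avoid node 1.

Mark nodes 1 and 2, the at most $2\xi$ nodes of degree three or more, and one node on each of the $r$ cycles. The marks cut $\Gamma$ into at most
$$N=1+3\xi+r$$
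paths, which we call *chains*. Listing the ends and length of each chain, and then naming the nodes, shows that
$$\#\{\text{admissible }\Gamma\text{ with given }m,\xi,r\}\le(2D)^{3N}n^{m-1-\xi}.\tag{5}$$
The set $E$ is determined by $\Gamma$ and one word of types for each chain.

### C.2 A known model

*Proof of the lower bound in Theorem 2.1.* Define numbers $y_E$ recursively by
$$\sum_{E'\subset E}y_{E'}\,\mathbb E[W_{E'}t_{E\setminus E'}]=\mathbb E[g\,t_E].\tag{6}$$
Then $Y=\sum_{|E|\le D}y_EW_E\eta_E$ is a certificate, and
$$\mathbb EY^2\le\sum_Ey_E^2\,\mathbb E[W_E]\Big(\frac{1+o(1)}n\Big)^{m}.$$

We claim that $y_E=0$ unless $\Gamma$ is admissible and $\Gamma^+$ is connected. Argue by induction.

- If $E$ misses node 1 or node 2, then so do its subsets, and the right side of (6) vanishes.
- If $E$ has any other leaf, averaging over its label kills the right side and every term in which $E'$ omits the leaf edge. The other proper subsets have $y_{E'}=0$.
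- If $\Gamma^+$ is disconnected, let $E_1$ be the part of $E$ in the component of node 1. Only subsets of $E_1$ contribute among the proper subsets. Their sum is $\mathbb E[g\,t_{E_1}]\,\mathbb E[t_{E\setminus E_1}]$, which is already the right side.

So $r=0$, and only unions of chains appear in (6). For a chain with word $w$, the kernel of $T_w$ is bounded by $\tau_w=\|T_w\|_F/\pi_{\min}$. Thus $|\mathbb E[W_{E'}t_{E\setminus E'}]|$ is at most $\mathbb E[W_{E'}]$ times the product of $\tau_w$ over the chains outside $E'$. Also $\mathbb E|g|\le2$.

If there are $j$ chains, unrolling (6) gives at most one term for each ordered partition of the chains. So
$$|y_E|\,\mathbb E[W_E]\le2j^j\prod\tau_w .$$
Averaging $W$ along a chain gives a kernel that is at least $\min W$. Hence $\mathbb E[W_E]\ge(\min W)^j$. By (1) and (5),
$$\mathbb EY^2\le4\sum_m(1-\epsilon+o(1))^m\sum_{\xi\ge0}n^{-1-\xi}\Big(\frac{8D^5}{\pi_{\min}^3\min W}\Big)^{1+3\xi}.$$
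This is $o(n^{-1/2})$ for small $c_0$. Cauchy–Schwarz completes the proof. ∎

### C.3 Polynomial ensembles

*Proof of Theorem 2.4(a).* Let $M$ be the compression of $F(s)$ to the words of length at most $h$, with $h$ so large that $\kappa(M)>1$. Independent GOE matrices are asymptotically free, and the limiting trace is faithful. Therefore
$$\Big\|\sum_aF_a(G)\otimes M_a\Big\|\ge\Big\|\sum_aF_a(s)\otimes M_a\Big\|-o_p(1)\ge\kappa(M)-o_p(1).\qquad∎$$

Part (b) uses the following consequence of Theorem 1.1 of Chen et al. (2024b).

**Strong convergence.** Fix $\delta>0$, a degree, and a number of variables. There is a $c>0$ such that, for large $k$, every polynomial $\mathsf P$ of that degree with matrix coefficients of dimension at most $e^{ck}$ satisfies $\|\mathsf P(G)\|\le(1+\delta)\|\mathsf P(s)\|$ with probability at least $1-e^{-ck}$.

Fix $\kappa_*\in(\kappa_{\rm free},1)$. Until the last step, $G$ is not conditioned on $\mathcal E$. Constants may depend on $F$ and $\kappa_*$.

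**Lemma C.1.** Let $G'$ be an independent copy of $G$, and let $\Delta(G,G')=\sum_aF_a(G)\otimes F_a(G')$. For all large $k$ and all $j\le\sqrt k$, $\ \mathbb E\|\Delta(G,G')\|^j\le2\kappa_*^j$.

*Proof.* Conditionally on $G'$, strong convergence gives $\|\Delta(G,G')\|\le(1+\delta)\|\Delta(s,G')\|$, outside an event of exponentially small probability.

Let $d_0$ be the degree of $F$. Write $\Delta(s,G')=\sum_{|i|\le d_0}\Delta_i$, where $\Delta_i$ changes word length by $i$. Each $\Delta_i$ has norm at most $\|\Delta(s,G')\|$. Split the word lengths into windows of $h$ consecutive values, keep the diagonal blocks, and average over the $h$ offsets. The result is $\sum_i(1-|i|/h)\Delta_i$. So for a fixed large $h$, the compression to some window has norm at least $\|\Delta(s,G')\|/(1+\delta)$.

A monomial touches only the first $d_0$ letters of a word. So a window that starts above $d_0$ is a direct sum of copies of the window that starts at $d_0$. It therefore suffices to bound the compression to the lengths at most $h+d_0$. This is a fixed polynomial in $G'$ with matrix coefficients, and strong convergence bounds it by $(1+\delta)\kappa_{\rm free}$.

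For small $\delta$, we conclude that $P(\|\Delta\|>\kappa_*)\le e^{-ck}$. Standard GOE moment bounds give $\mathbb E\|\Delta\|^{2j}\le C^j$, and Cauchy–Schwarz finishes the proof. ∎

Let $c_E$ be the joint cumulant of $g$ and $(t_e)_{e\in E}$, over both the labels and $G$. It vanishes unless $\Gamma$ is admissible, by averaging over the label of a node of degree one in $\Gamma^+$. Let $c_\Gamma(k)$ be the vector of these cumulants over all $L^m$ assignments of types to the edges of $\Gamma$. It does not depend on $n$ or $d$.

**Lemma C.2.** $c_\Gamma(k)$ is a Laurent polynomial in $k$, with exponents between $-Cm$ and $\xi+1-r$.

*Proof.* Expand each $t_e$ into monomials. A monomial of degree $i\ge1$ subdivides its edge into $i$ *Gaussian edges*, each with a factor $kG_j(v,v')$. The new indices may be treated as independent uniform labels in $[k]$, since this changes no joint moment. A constant monomial gives an *identity edge*, with factor $k\mathbf 1\{v=v'\}$. Up to an additive constant, $g$ is an identity edge from 1 to 2. The remaining factors involve only the coordinates $(\alpha,\varsigma)$, whose law does not depend on $k$. Subdivision preserves $\xi$ and $r$.

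Condition on all labels, and apply the law of total cumulance and Wick's formula. This gives a sum over pairings of the Gaussian edges, with an orientation for each pair. A pair contributes $k$ times the indicator that its corresponding ends have equal indices. Each term is a cumulant, over the labels, of products of such factors, with one product for each group of variables that the pairing connects.

Form the quotient graph, with one vertex for each class of indices that are forced to be equal, and one edge for each pair. If it is disconnected, the products split into independent families and the term vanishes.

Suppose that it is connected, with $v$ vertices and $i_1$ edges. Let there be $i_0$ identity edges, including $g$. There are $i_0+2i_1-\xi$ indices, so the full system of equalities has rank $i_0+2i_1-\xi-v$. Expand the cumulant into products of moments. Each moment contributes $k^{-\rm rank}$ for its own equalities. These ranks add up to at least the full rank, and to at most $i_0+2i_1$. The prefactor is $k^{i_0+i_1}$. So every exponent lies between $-i_1$ and
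$$\xi+v-i_1=\xi+1-\beta,$$
where $\beta$ is the dimension of the cycle space of the quotient.

Each of the $r$ cycles maps to an element of this cycle space over $\mathbb F_2$. If a nonempty set of them summed to zero, their edges would be paired only among themselves, and the quotient would be disconnected. Hence $\beta\ge r$. ∎

**Lemma C.3.** For $m\le D$ and $k\ge CD^2$, $\ \|c_\Gamma(k)\|_2\le(CD)^{10N}k^{\xi+1-r}\kappa_*^{m/2}$.

*Proof.* We begin with a crude bound. Expand the cumulant into products of moments. A partition that splits a chain creates a leaf and contributes zero. The coefficients of the remaining partitions have total absolute value at most $(D+1)^{N+1}$.

Consider one part, with $j$ chains and $m'$ edges. Write the squared norm of its moment vector using two independent copies of $G$ and the labels. Summing over the words on a chain of length $i$ gives the kernel of $\Delta(G,G')^i$, which is at most $K^2\|\Delta\|^i$. By Lemma C.1 and $\mathbb E|g|\le2$, the squared norm is at most $8K^{2j}\kappa_*^{m'}$. Norms multiply across the parts. So, for every integer $k\ge k_0=\lceil CD^2\rceil$,
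$$\|c_\Gamma(k)\|_2\le Bk^N,\qquad B=(CD)^{2N}\kappa_*^{m/2}.$$

Now fix a unit vector $u$. By Lemma C.2, $k^{-N}\langle u,c_\Gamma(k)\rangle=p(1/k)$ for a polynomial $p$ of degree $D'\le CD$ that vanishes at zero to order at least $j_0=2\xi+2r\le2N$.

On $[0,1/k_0]$, the Markov brothers' inequality gives $\|p'\|_\infty\le2D'^2k_0\|p\|_\infty$. Every point of this interval is within $k_0^{-2}$ of some $1/k$, where $|p|\le B$. Taking $k_0\ge4D'^2$ yields $\|p\|_\infty\le2B$. Applying the same inequality $j_0$ times, and then Taylor's theorem,
$$|p(1/k)|\le2B\,(2D'^2k_0/k)^{j_0}.$$
Since $N-j_0=\xi+1-r$, the lemma follows. ∎

*Proof of Theorem 2.4(b).* Let $D\le k^{1/25}$, so that $(CD)^{23}\le k$ for large $k$. By (5) and Lemma C.3,
$$\sum_{|E|\le D}c_E^2\Big(\frac{1+o(1)}n\Big)^m\le\sum_m\big((1+o(1))\kappa_*\big)^m\sum_{\xi,r\ge0}n^{-1-\xi}k^{3+5\xi-r}=O(k^3/n).$$

Now condition on $\mathcal E$. By Cauchy–Schwarz, each moment changes by at most $(Ck)^{D+1}e^{-ck/2}$, so each cumulant changes by at most $e^{-ck/3}$. By (5), the same weighted sum of the squared changes is at most $k^{CD}e^{-2ck/3}/n$. So the displayed bound also holds for the conditioned cumulants.

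With these cumulants, put $Y=\sum_{|E|\le D}c_E\eta_E$. The identity $\mathbb E[g\,t_E]=\sum_{E'\subset E}c_{E'}\mathbb E[t_{E\setminus E'}]$ shows that $Y$ is a certificate. Given $G$ and the labels, the $\eta_E$ are orthogonal and $W_e=1+o(1)$. Hence $\mathbb E[Y^2\mid G]=O(k^3/n)\le n^{-1/2}$ for every $G\in\mathcal E$. Apply Cauchy–Schwarz conditionally on $G$. ∎

## D The least favorable ensemble

Let $s_1,\dots,s_L$ be free semicircular variables, with trace $\tau(f)=\langle\Omega,f\Omega\rangle$.

**Lemma D.1.** For $L\ge L_0$, there are self-adjoint norm limits $y_1,\dots,y_L$ of real polynomials in $s$ such that $\sum_ay_a^2=1$ and, for every choice of signs,
$$\Big\|\sum_a\pm\,y_a\otimes y_a\Big\|\le\frac2{\sqrt{L+2}} .$$

*Proof.* *Construction.* For a polynomial $f$, let $f_j$ be the component of $f\Omega$ on the words of length $j$, and put $\|f\|_*=\sum_j(j+1)\|f_j\|_2$. We use two facts from Biane and Speicher (1998, Section 5.3). If $f\Omega$ and $f'\Omega$ are supported on the lengths $i$ and $j$, then $ff'\Omega$ has at most $\min(i,j)+1$ components, each of length at most $i+j$ and of norm at most $\|f_i\|_2\|f'_j\|_2$. Also $\|f\|\le(i+1)\|f_i\|_2$. Hence, for all polynomials,
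$$\|f\|\le\|f\|_*,\qquad\|ff'\|_*\le2\|f\|_*\|f'\|_* .$$

Let $\Phi(f)=L^{-1}\sum_as_afs_a$. If $r_a$ appends the letter $a$, then
$$\Phi(f)\Omega=L^{-1}\sum_a(l_a+l_a^*)(r_a+r_a^*)f\Omega .$$
The sums $\sum_al_ar_a$ and $\sum_al_a^*r_a^*$ have norm at most $\sqrt L$ and change lengths by two. The two mixed sums rotate nonempty words, and together send $\Omega$ to $L\Omega$. So $\Phi_0(f)=\Phi(f)-\tau(f)$ satisfies $\|\Phi_0(f)\|_*\le6\|f\|_*/\sqrt L$.

For a noncrossing pairing $\varpi$, let $\delta_\varpi(w)$ indicate that the paired letters of $w$ agree, and let $b_\varpi=\sum_w\delta_\varpi(w)s_w$. Let $\mathcal B$ be the $\|\cdot\|_*$-closure of the real span of the $b_\varpi$. It is a unital algebra, closed under adjoints and under $\Phi$. For large $L$, the map
$$Z\mapsto\big(1+\Phi_0(Z)/\tau(Z)\big)^{-1}$$
sends $\{Z=Z^*\in\mathcal B:\|Z-1\|_*\le1/2\}$ into itself, with Lipschitz constant $O(L^{-1/2})$. Its fixed point satisfies $Z\ge1/2$ and $\Phi(Z)=\tau(Z)Z^{-1}$. Define
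$$y_a=\frac{Z^{1/2}s_aZ^{1/2}}{\sqrt{L\,\tau(Z)}} .$$
Then $\sum_ay_a^2=1$.

*The norm.* Let $v=(\tau(y_w))_{|w|=2j}$. We claim that $v$ lies in the span of the $\delta_\varpi$. Since $Z^{1/2}$ is a norm limit of combinations of the $b_\varpi$, it suffices to check this for the vector
$$(a_1,\dots,a_{2j})\mapsto\tau(b_{\varpi_0}s_{a_1}b_{\varpi_1}\cdots s_{a_{2j}}b_{\varpi_{2j}}).$$
The trace is a sum over noncrossing pairings of all the letters. Draw such a pairing below a line, and the $\varpi_i$ above it. Each closed loop gives a factor $L$. No upper arc covers any $a_i$, so the open strands form a noncrossing pairing of $a_1,\dots,a_{2j}$. This proves the claim.

Removing adjacent pairs one at a time, $\sum_ay_a^2=1$ gives $\langle v,\delta_\varpi\rangle=1$ for every $\varpi$. The same holds for $v'=(\langle\Omega,u_w\Omega\rangle)_{|w|=2j}$, where $u$ is the sphere of Section 1.2 with $\bar a=a$. So $v$ is an orthogonal projection of $v'$. By Lemma A.2,
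$$(\tau\otimes\tau)\Big[\Big(\sum_a\pm\,y_a\otimes y_a\Big)^{2j}\Big]\le\|v\|^2\le\|v'\|^2\le\Big(\frac2{\sqrt{L+2}}\Big)^{2j}.$$
The trace $\tau\otimes\tau$ is faithful, so letting $j\to\infty$ gives the bound. ∎

*Proof of Theorem 2.2(b).* Index the $y_a$ by the edge types. For an undirected layer, put $F_a=I_2\otimes y_a$. For a directed layer $\{a,\bar a\}$, put
$$F_a=(I_2\otimes y_a+J\otimes y_{\bar a})/\sqrt2,\qquad F_{\bar a}=F_a^* .$$
Then $\sum_aF_aF_a^*=I$. Since $J\otimes J$ has eigenvalues $\pm1$, the operator $\sum_aF_a\otimes F_a$ is a direct sum of operators $\sum_a\pm\,y_a\otimes y_a$.

Fix a small $\delta>0$. Replace each $y_a$ with a self-adjoint real polynomial that is close enough to give
$$\kappa_{\rm free}\le\frac2{\sqrt{L+2}}+\delta,\qquad\Big\|\sum_aF_a(s)F_a(s)^*-I\Big\|\le\delta .$$
By strong convergence, $\mathcal E$ can include the condition $\|\sum_aF_a(G)F_a(G)^T-I\|\le2\delta$. On this event, (1) with $j=1$ gives $\kappa(T)\ge1-2\delta$.

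Multiply $F$ by $(2/\sqrt{L+2}+2\delta)^{-1/2}$. Then $\kappa_{\rm free}<1$. For small $\delta$, every model in the ensemble has $4k$ blocks and $\kappa(T)\ge\sqrt{L+2}/2-\epsilon$. By Theorem 2.4(b), each polynomial $f$ of degree at most $k^{1/25}$ satisfies
$$\mathbb E[fg\mid G]\le n^{-1/4}\sqrt{\mathbb E[f^2\mid G]}$$
for some $G\in\mathcal E$. This is the required model.

For general $L$, use $y_a=s_a$ instead. Then $\kappa_{\rm free}=R_L$ before scaling. By (1) and a chi-square tail bound, $\kappa(T)\ge k^{-1}\sum_a\operatorname{tr}G_a^2\ge L-\delta$ outside an event of exponentially small probability. The same argument gives the constant $L/R_L$. ∎
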